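# Implementable confidence sets in high dimensional regression with unknown noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive and honest confidence sets for a sparse regression vector when the design is fixed. Carpentier (2015) built implementable sets that adapt to two sparsities $S_0<S_1$ when the noise variance $\sigma^2$ is known. We remove this hypothesis, as well as the dependence of the separation distance on the size of the signal. For $S_1\ge\sqrt p$ and Gaussian noise of unknown level, a squared separation of order
$$\frac{\sigma^2}{n}\,S_1^{1-1/k}\big(\sqrt p+S_0\log p\big)^{1/k}$$
suffices, where the integer $k$ is determined by the design. For $k=2$ and $S_0\log p\le\sqrt p$, this rate is optimal on every restricted isometry tight frame. For typical Gaussian designs with $p\ge n^{3/2}$ we prove a matching lower bound for every $k$, so the optimal exponent has infinitely many jumps.

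## 1 Introduction

The data follow the linear model
$$Y=X\theta+\epsilon, \tag{1.1}$$
with a given $n\times p$ matrix $X$, $n\le p$, a sparse vector $\theta$, and noise of variance $\sigma^2$. Throughout, $L=\log p$, $\|\cdot\|$ is the Euclidean or operator norm, and $l_0(S)$ is the set of vectors with at most $S$ non-zero entries.

Estimating $\theta$ requires neither its sparsity nor $\sigma$. Under a restricted isometry condition, the square-root lasso satisfies, with high probability,
$$\|\hat\theta-\theta\|^2\le C\sigma^2 SL/n\qquad\text{whenever }\theta\in l_0(S). \tag{1.2}$$

A confidence set has to certify this accuracy from the data. The usual certificate compares the residual sum of squares with $n\sigma^2$. It needs a precise value of $\sigma$, because many small coefficients inflate the residuals just as extra noise does.

This paper asks what can be certified when $\sigma$ is known only roughly, or not at all. We require coverage for every sparse $\theta$ *on the design that was actually used*. This is the relevant guarantee when one measurement matrix serves for many signals. It turns out to cost polynomially more than coverage on average over a random design.

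## 2 Literature review

Nickl and van de Geer (2013) showed that a set adapting to $S_0<S_1$ cannot in general be honest on all of $l_0(S_1)$. One must discard the vectors outside $l_0(S_0)$ that lie within some distance $\sigma\rho$ of it. For random designs and known $\sigma$, the critical value of $n\rho^2$ is $\min(\sqrt n,S_1L)$.

Carpentier (2015, Theorem 5.1) gave an implementable procedure for fixed designs, with this separation multiplied by a factor $\hat B$ that grows with $\|\theta\|$. Carpentier and Verzelen (2021) studied the associated testing problem for random designs. Baraud (2004) allowed the variance to range over an interval, for sets that are honest without any sparsity.

For unknown $\sigma$ and $S_1$ polynomially smaller than $\sqrt p$, the trivial value $S_1L$ cannot be improved (Ingster, Tsybakov and Verzelen, 2010; Verzelen, 2012; Cai and Guo, 2018). For $S_1\ge\sqrt p$, the two closest results are these.

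- On average over a design with independent entries, the detection rate is $\sqrt p$ (Carpentier et al., 2022).
- For $X=\sqrt n\,I$, the testing rate is $S_1^{1/2}p^{1/4}$ when $S_0\le\sqrt p$. For larger $S_0$ it is $\sqrt{S_0S_1}$ up to a logarithm (Carpentier and Verzelen, 2019).

For a fixed design with $p\gg n$ and unknown $\sigma$, we know of no earlier bound polynomially below $S_1$. Table 1 places our results among these.

| Noise level | Design | $n\rho^2$ | Source |
|---|---|---|---|
| known | restricted isometry | $\hat B^2\sqrt n$ | Carpentier (2015) |
| unknown | random, averaged (detection) | $\sqrt p$ | Carpentier et al. (2022) |
| unknown | $\sqrt n\,I$ | $S_1^{1/2}p^{1/4}$ | Carpentier and Verzelen (2019) |
| unknown | restricted isometry of order $\bar p$ | $S_1^{1-1/k}p^{1/(2k)}$ if $k\ge2$ and $(\bar p/S_1)^k\gg p/S_1$ | Theorems 5.1, 5.3(a) |
| unknown | typical Gaussian, fixed | $S_1^{1-1/k}p^{1/(2k)}$ if $(n/S_1)^{2k}\gg p/S_1$ | Theorems 5.1, 5.3(b) |

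*Table 1. Sufficient separation when $S_0L\le\sqrt p\le S_1$. The sign $\gg$ hides powers of $L$.*

Several tools come from earlier work. Estimating the loss on a second sample follows Robins and van der Vaart (2006) and Nickl and van de Geer (2013). Trigonometric statistics were used in the sequence model by Jin (2008) and Carpentier and Verzelen (2019). For $k=1$ our statistic is essentially that of Dicker (2014). Fan, Shen, Wang and Wu (2026) use Hermite polynomials of the marginal correlations to estimate the moments of a prior.

Our lower bounds use moment matching (Lepski, Nemirovski and Spokoiny, 1999), and laws that are non-Gaussian in one hidden direction (Diakonikolas, Kane and Stewart, 2017). Here the hidden direction serves to build a prior that depends on the design.

## 3 Setting

As in Carpentier (2015), the sample is split in two halves $(X',Y')$ and $(X,Y)$, each of the form (1.1). The level $\delta\in(0,1/2)$ is fixed. We write $s=2S_1$, and $\|a\|_{(t)}$ for the Euclidean norm of the $t$ entries of $a$ that are largest in modulus.

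### 3.1 Assumption on the noise

**Assumption 3.1.** The noise variables are independent $N(0,\sigma^2)$, and $\sigma$ belongs to
$$\Sigma=\{\sigma>0:\ (1-\eta)\sigma^2\le\sigma_0^2\le\sigma^2\}.$$
Here $\sigma_0$ is known, $\eta\in[0,1]$, and $\sigma_0=0$ exactly when $\eta=1$.

Thus $\eta=0$ means that $\sigma$ is known, and $\eta=1$ that nothing is known about it.

### 3.2 Assumption on the design matrix

**Assumption 3.2.** For an integer $\bar p\le p$ and all $u\in l_0(\bar p)$,
$$c_m\|u\|\le\|Xu\|/\sqrt n\le C_M\|u\|.$$

The constants $0<c_m\le C_M$ are arbitrary. The assumption forces $\bar p\le n$.

**Definition 3.1.** Let $S_1\ge\sqrt p$ and let $K$ be a large constant. The integer $k$ is *admissible* in either of two cases.

- **(D1)** $k\ge2$, and Assumption 3.2 holds with $\bar p\ge KsL\,(p/s)^{1/k}$.
- **(D2)** $k\ge1$, $n\ge KsL\,(p/s)^{1/(2k)}$, and $X\in\mathcal X$.

The set $\mathcal X$ is built in Appendix B.4. It does not depend on $\theta$ or $\sigma$, and a matrix with independent $N(0,1)$ entries belongs to it with probability at least $1-1/p$. Its elements satisfy Assumption 3.2 with $\bar p=5s$, $c_m=1/2$ and $C_M=2$.

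All rates are expressed through
$$\psi_k(t)=\min\Big\{\sqrt n+\eta n,\ \ S_1L,\ \ S_1^{1-1/k}(\sqrt p+t)^{1/k}\Big\}. \tag{3.1}$$
If no admissible $k$ is available, Theorems 5.1 and 5.2 still hold with the third term deleted.

### 3.3 Adaptive and honest confidence sets

Let $\mathcal P(\rho)$ consist of the pairs $(\theta,\sigma)\in l_0(S_1)\times\Sigma$ with $\theta\in l_0(S_0)$ or $\|\theta-l_0(S_0)\|\ge\sigma\rho$. Write $|C_n|$ for the diameter of a set $C_n$.

**Definition 3.2.** A confidence set $C_n$ is *honest* over $\mathcal P$ if $\mathbb P_{\theta,\sigma}(\theta\in C_n)\ge1-\delta$ on $\mathcal P$. It is *adaptive* for a set $\mathcal I$ of sparsities if, for a constant $E$,
$$\mathbb P_{\theta,\sigma}\big(|C_n|^2>E\sigma^2SL/n\big)\le\delta$$
for all $S\in\mathcal I$ and all $(\theta,\sigma)\in\mathcal P$ with $\theta\in l_0(S)$.

These probabilities are over the noise only. All constants depend only on $\delta,k,c_m,C_M$. The letters $c,C$ denote constants that may change from line to line and do not depend on $K$.

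## 4 Adaptive estimation of $\theta$

The centre of our sets comes from the square-root lasso of Belloni, Chernozhukov and Wang (2011). The next statement is standard, and Appendix A proves it in the form we need.

**Proposition 4.1.** There are constants $\lambda_0,K_0,C$ with the following property. Let $X'$ satisfy Assumption 3.2 with $\bar p\ge K_0S_1$, and let $n\ge K_0S_1L$. Let $\hat\theta$ keep the $S_1$ largest entries of a minimiser of $\|Y'-X'u\|+\lambda_0\sqrt L\,\|u\|_1$. Then for all $1\le S\le S_1$, $\theta\in l_0(S)$ and $\sigma>0$, inequality (1.2) holds with probability at least $1-\delta/2$.

## 5 Adaptive and honest confidence sets for $\theta$

### 5.1 The confidence set for two sparsity indexes

**Construction of the confidence set.** Let $g$ solve $g''(m)=\sin^{2k-2}m$ with $g(0)=g'(0)=0$. It is a linear combination of $1$, $m^2$ and $\cos(2lm)$, $1\le l<k$. Replace these functions by
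$$1,\qquad m^2-v,\qquad e^{2l^2v}\cos(2lm),$$
call the result $\Gamma(m,v)$, and put $f=\Gamma(\cdot,1)$. Also set $\Phi(x)=x+s^{1-1/k}x^{1/k}$.

For $\xi\sim N(0,1)$ we have $\mathbb Ef(m+\xi)=g(m)\asymp\min(m^2,m^{2k})$. On a null coordinate, an error $v$ in the variance biases $f$ by only $O(|v|^k)$. A larger $k$ therefore protects better against this bias, but is less sensitive to small coefficients.

> **Algorithm 1 (radius).** Parameters: $S_1,k,\sigma_0,c_m$ and constants $K_1,K_2$.
>
> 1. Compute $r=Y-X\hat\theta$, $\hat\sigma^2=\|r\|^2/n$ and $a_j=\langle X_j,r\rangle/\|r\|$ for each column $X_j$. Under (D1), rescale $X_j$ to length $\sqrt n$ in the last formula.
> 2. Compute $M=\|a\|_{(s)}^2$ and $T=\sum_{j\le p}f(a_j)$.
> 3. If $M\ge K_1sL$, set $Q=M$. Otherwise set $Q=\min\{K_1sL,\ \Phi(T_++\sqrt p)\}$, omitting the second term if there is no admissible $k$.
> 4. Return
> $$\hat R^2=\min\Big\{K_2\hat\sigma^2Q/n,\ \ c_m^{-2}\big[(1+K_2/\sqrt n)\hat\sigma^2-\sigma_0^2\big]_+\Big\}.$$

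> **Algorithm 2 (two sparsity indexes).** Take $\hat\theta$ from Proposition 4.1 and put $\psi=\psi_k(S_0L)$.
>
> 1. If $\psi\le S_0L$, return the ball with centre $\hat\theta$ and radius $\hat R$.
> 2. Otherwise set $\hat S=S_0$ if $\hat R+\|\hat\theta-l_0(S_0)\|\le K_3\hat\sigma\sqrt{\psi/n}$, and $\hat S=S_1$ if not. Return the ball with centre $\hat\theta$ and radius $K_3\hat\sigma\sqrt{\hat SL/n}$.

Once $\hat\theta$ is computed, both algorithms take $O(np)$ operations.

**Main result.**

**Theorem 5.1.** The constants $K,K_1,\dots,K_4$ can be chosen so that the following holds. Let $1\le S_0<S_1$ and $n\ge K$. Suppose that Assumption 3.1 and the hypotheses of Proposition 4.1 hold, that $X$ satisfies Assumption 3.2 with $\bar p\ge s$, and that $k$ is admissible. Then the output of Algorithm 2 is honest over $\mathcal P(\rho_n)$ and adaptive for $\{S_0,S_1\}$, where
$$\rho_n^2=\frac{K_4}{n}\min\Big\{\sqrt n+\eta n,\ \ S_1L,\ \ S_1^{1-1/k}\big(\sqrt p+S_0L\big)^{1/k}\Big\}.$$
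If this minimum is at most $S_0L$, one may take $\rho_n=0$.

**Comparison with Carpentier (2015).** For $\eta=0$, the first two terms give the separation of that paper with $\sigma$ in place of $\hat B$. The same separation holds as long as $\eta\le n^{-1/2}$. The third term uses no information on $\sigma$. It is polynomially smaller than $S_1$ whenever $\sqrt p+S_0$ is.

That paper also allows bounded noise and tracks the dependence on $\delta$. Here $\delta$ is fixed, and the new third term relies on Gaussian noise.

### 5.2 Confidence sets for multiple sparsities

Theorem 5.1 follows from a statement that needs no separation and allows any sparse centre.

**Theorem 5.2.** Suppose that Assumption 3.1 holds, that $n\ge K$, that $X$ satisfies Assumption 3.2 with $\bar p\ge s$, and that $k$ is admissible. Let $\hat\theta\in l_0(S_1)$ be any estimator computed from the first half of the sample. For all $\theta\in l_0(S_1)$ and $\sigma\in\Sigma$, with probability at least $1-\delta/2$,
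$$\|\hat\theta-\theta\|^2\ \le\ \hat R^2\ \le\ C\|\hat\theta-\theta\|^2+C\,\frac{\sigma^2}{n}\,\psi_k\Big(\frac{n\|\hat\theta-\theta\|^2}{\sigma^2}\Big).$$

The ball of radius $\hat R$ is thus honest over all of $l_0(S_1)\times\Sigma$. With the centre of Proposition 4.1, its squared radius on $l_0(S)$ is at most $C\sigma^2(SL+\psi_k(SL))/n$ with probability $1-\delta$, for every $S\le S_1$. Since the bound involves only the realised loss, it also applies to approximately $S$-sparse elements of $l_0(S_1)$ whenever the centre is accurate on them.

### 5.3 Lower bounds

Let $n\to\infty$. We say that *adaptation fails at $\rho$* along a sequence of designs if all confidence sets that are honest over $\mathcal P(\rho)$ satisfy
$$\sup_{\theta\in l_0(S_0),\,\sigma\in\Sigma}\mathbb P_{\theta,\sigma}\big(|C_n|\ge\sigma\rho\big)\ge1-2\delta-o(1).$$
This bounds from below the size of fully honest sets. When $S_0L=o(n\rho^2)$, it also rules out adaptive and honest sets over $\mathcal P(\rho)$. The sets may use the whole sample in any way.

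**Theorem 5.3.** Let $S_1\ge\sqrt p$, $S_1L^2=o(n)$ and $S_0\le S_1/8$.

**(a)** Suppose that the full design is a tight frame, that is, its rows are orthogonal and of equal length. Suppose also that it satisfies Assumption 3.2 with $\bar p\ge\sqrt p$. Then adaptation fails at $\rho$ if $n\rho^2=o(\psi_2(0))$.

**(b)** Let the full design have independent $N(0,1)$ entries. Fix $k\ge1$ with $(n/S_1)^{2k-2}L^4=o(p/S_1)$, and put $\psi^-(t)=\min\{\psi_k(t),\,p/\sqrt n\}$. If
$$n\rho^2=o\big(\psi^-(0)\big)\qquad\text{or}\qquad n\rho^2=o\big(\psi^-(S_0)/L^2\big),$$
then adaptation fails at $\rho$ on sets of designs whose probability tends to one.

**Discussion.** Part (a) shows that Theorem 5.1 is optimal up to constants on every tight frame satisfying (D1) with $k=2$, when $S_0L\le\sqrt p$. Random rows of a Hadamard matrix give examples with $\bar p=n/\mathrm{polylog}\,p$ (Rudelson and Vershynin, 2008). For $p=n^{1.1}$, $S_1=n^{0.8}$ and unknown $\sigma$, the critical value of $n\rho^2$ is then $n^{0.675}$, against $n^{0.8}L$ for the trivial bound.

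For $p\ge n^{3/2}$ we have $\psi^-\asymp\psi_k$. Part (b) then matches Theorem 5.1 for every $\eta$, up to constants if $S_0L\le\sqrt p$ and up to logarithms otherwise. The only exceptions are polylogarithmic windows around the values of $n$ at which $k$ changes.

Explicitly, let $p=n^\kappa$ and $S_1=n^\tau$, with $\kappa\ge3/2$ and $\kappa/2<\tau<1$. For unknown $\sigma$ and $S_0L\le\sqrt p$, the critical value on a typical Gaussian design is
$$n\rho^2\asymp n^{\tau-(\tau-\kappa/2)/k},\qquad k=\Big\lceil\frac{\kappa-\tau}{2(1-\tau)}\Big\rceil,$$
provided the fraction is not an integer. For $\kappa=3/2$ the exponent jumps at $\tau=5/6,\ 9/10,\ 13/14,\dots$ In this whole range $k\ge2$, so the critical value is polynomially larger than the design-averaged rate $\sqrt p$.

**Conclusion.** On a fixed design, implementable confidence sets can be polynomially smaller than the worst-case ball without any knowledge of the noise level. The rates are optimal in the ranges just described. Two points remain open. We do not know whether the term $p/\sqrt n$ can be removed from Theorem 5.3(b), which matters only for $p<n^{3/2}$. Nor do we know whether (D1) gives the best order over all restricted isometry designs when $k\ge3$.

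---

# Supplementary material

We write $H_l$ for the Hermite polynomials, orthonormal under $N(0,1)$. The letter $\xi$ denotes a standard Gaussian variable or vector, and $\bar\alpha=\sqrt{1-\alpha^2}$.

## A Proof of Proposition 4.1

Drop the primes and put $\lambda=\lambda_0\sqrt L$. For large $\lambda_0$ and $K_0$, with probability $1-\delta/2$ we have $\|\epsilon\|\le2\sigma\sqrt n$ and $\|X^T\epsilon\|_\infty\le\lambda\|\epsilon\|/2$. Let $\theta+h$ be the minimiser and $J$ the support of $\theta$. Convexity and optimality give
$$-\tfrac\lambda2\|h\|_1\le\|\epsilon-Xh\|-\|\epsilon\|\le\lambda(\|h_J\|_1-\|h_{J^c}\|_1).$$
Hence $\|h\|_1\le4\sqrt S\|h\|$ and $\|\epsilon-Xh\|\le\|\epsilon\|+\lambda\sqrt S\|h\|$. Squaring the second inequality gives
$$\|Xh\|^2\le6\lambda\sqrt S\|\epsilon\|\|h\|+\lambda^2S\|h\|^2.$$

Sort the entries of $h$ and cut them into blocks of size $\bar p$. This shows that
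$$\|Xh\|/\sqrt n\ge c_m\|h\|-(c_m+C_M)\|h\|_1/\sqrt{\bar p}\ge c_m\|h\|/2.$$
Since $n\ge K_0SL$, we obtain $\|h\|^2\le C\sigma^2SL/n$. Projection on $l_0(S_1)$ at most doubles the error. ∎

## B Proof of Theorems 5.1 and 5.2

### B.1 Preliminary inequalities

Put $w(m)=\min(m^2,m^{2k})$ and $\phi(x)=\min(x,s^{1-k}x^k)$.

**Lemma B.1.** For $|v|\le1$ and $t\ge0$:

1. $\mathbb E\,\Gamma(m+\sqrt t\,\xi,v)=\Gamma(m,v-t)$, and $\Gamma(0,0)=0$.
2. $c\,w(m)-C|v|^k\le\Gamma(m,v)\le C(w(m)+|v|^k)$.
3. $|\partial_m\Gamma|\le C|m|$ and $|\partial_m^2\Gamma|=2|\partial_v\Gamma|\le C$.
4. If $k\ge2$, then $(\partial_m\Gamma)^2+(\partial_m^2\Gamma)^2+(\partial_m^3\Gamma)^4\le C(w(m)+|v|^k)$.

*Proof.* Items 1 and 3 are checked on $1$, $m^2$ and $\cos(2lm)$, using $g(0)=0$. So is the expansion
$$\Gamma(m,v)=\sum_{i\ge0}\frac{(-v/2)^i}{i!}\,g^{(2i)}(m).$$
The function $g$ is positive away from $0$, of order $m^{2k}$ at $0$ and of order $m^2$ at infinity. Hence $g\asymp w$.

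Let $y=\min(|m|,1)$. Then $|g'|\le C|m|y^{2k-2}$, and $|g^{(i)}|\le C^iy^{(2k-i)_+}$ for $i\ge2$. Therefore $|\Gamma-g|\le C\sum_{i=1}^k|v|^iy^{2k-2i}$, and Young's inequality gives item 2.

In the same way, $|\partial_m^l\Gamma|\le C(y+|v|^{1/2})^{2k-l}$ for $l=2,3$. For $l=1$ the same bound holds with the extra term $C|m|y^{2k-2}$. Item 4 follows, because $2(2k-2)$ and $4(2k-3)$ are at least $2k$. ∎

For a set $H$ of at most $s$ indices,
$$\sum_{j\in H}w(m_j)\ge c\,\phi\Big(\sum_{j\in H}m_j^2\Big). \tag{B.1}$$
Indeed, either the entries with $|m_j|\ge1$ carry half of the sum of squares, or the others do and Hölder's inequality applies. Checking the two terms of $\phi$ separately also gives
$$sL\Big(\frac{x}{sL}\Big)^k\le C\phi(x)\qquad\text{for }0\le x\le CsL. \tag{B.2}$$

Finally, Assumption 3.2 and duality give, for unit vectors $u$,
$$\|X^Tu\|_{(\bar p)}\le C\sqrt n,\qquad\text{and}\qquad\|(X^Tu)_H\|\ge c\sqrt n\ \text{ if }u=\frac{X\beta}{\|X\beta\|}, \tag{B.3}$$
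where $\beta\in l_0(s)$ has support in $H$.

### B.2 Reduction to a bound on $T$

Condition on the first half of the sample. Put
$$\beta=\theta-\hat\theta\in l_0(s),\qquad\bar\sigma^2=\sigma^2+\|X\beta\|^2/n,\qquad B=\|X\beta\|^2/\bar\sigma^2.$$
The statistics $M,T,Q$ are scale invariant, so we take $\bar\sigma=1$ when studying them. Rescaling the columns preserves sparsity, and preserves Assumption 3.2 with other constants. Under (D1) we may therefore study these statistics with $\|X_j\|=\sqrt n$.

We have $\mathbb E\hat\sigma^2=1$ and $\operatorname{Var}\hat\sigma^2\le2/n$. So the event
$$\mathcal E=\big\{|\hat\sigma^2-1|\le C/\sqrt n,\quad\|X^T\epsilon\|_\infty\le C\sqrt{nL}\big\}$$
has probability at least $1-\delta/4$. On it $\hat\sigma^2\in[1/2,3/2]$, since $n\ge K$.

**Proposition B.2.** Let $C_0$ be a constant and $B\le C_0sL$. If $K$ is large enough and $k$ is admissible, then on $\mathcal E$, outside an event of probability $\delta/4$,
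$$c\,\phi(B)-C\sqrt p\le T\le C(B+\sqrt p).$$

*Proof of Theorem 5.2.* On $\mathcal E$, (B.3) and the triangle inequality give $M\le C_1(B+sL)$ and $B\le C_1(M+sL)$ for some $C_1\ge1$. Take $K_1=2C_1$.

If $M\ge K_1sL$, then $Q=M\asymp B$. Otherwise $B\le C_0sL$ with $C_0=C_1(K_1+1)$, and Proposition B.2 applies. We have $\Phi(\phi(B))\ge B$, and $\sqrt p\le s$ when $k$ is admissible. So in both cases
$$cB\le Q\le CB+C\min\{sL,\ s^{1-1/k}(\sqrt p+B)^{1/k}\}.$$

Return to the original scale. For large $K_2$, both terms defining $\hat R^2$ are at least $c_m^{-2}\|X\beta\|^2/n\ge\|\beta\|^2$. The second term is at most $C\bar\sigma^2(B+\sqrt n+\eta n)/n$. Hence
$$\hat R^2\le C\bar\sigma^2\big(B+\psi_k(B)\big)/n.$$
To conclude, use $\bar\sigma^2B\le Cn\|\beta\|^2$, $\ \sigma^2\le\bar\sigma^2\le\sigma^2+C\|\beta\|^2$ and $\psi_k\le2n$. ∎

*Proof of Theorem 5.1.* Work on the event of the previous proof and that of Proposition 4.1. Together they have probability at least $1-\delta$. On them $\hat\sigma\asymp\sigma$, because $n\ge K_0S_1L$. If $\psi\le S_0L$, the claim follows from Theorem 5.2 and $\psi_k\le S_1L$.

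Suppose that $\psi>S_0L$. If $\theta\in l_0(S_0)$, then
$$\hat R+\|\hat\theta-l_0(S_0)\|\le2\hat R\le C\sigma\sqrt{\psi/n},$$
so $\hat S=S_0$ for large $K_3$. If $\|\theta-l_0(S_0)\|\ge\sigma\rho_n$, the same statistic is at least $\sigma\rho_n$, so $\hat S=S_1$ once $K_4$ is large. Coverage and size now follow from (1.2). ∎

### B.3 Proof of Proposition B.2 under (D1)

Let $G=X^TX/n$ and $Z=X^Tr/\sqrt n$. Then $Z\sim N(m,\sigma^2G)$ with $m=X^TX\beta/\sqrt n$. Put
$$v=B/n=1-\sigma^2,\qquad W=\sum_jw(m_j),\qquad T(\lambda)=\sum_jf(\lambda Z_j).$$
On $\mathcal E$ we have $T=T(1/\hat\sigma)$, and $1/\hat\sigma$ lies in $I=\{\lambda:|\lambda-1|\le C/\sqrt n\}$.

**Step 1: Deterministic bounds.** By (B.3), $\|m\|_{(\bar p)}^2\le CB$, so every remaining entry has $m_j^2\le CB/\bar p$. By (D1) and (B.2),
$$pv^k\le p(B/\bar p)^k\le s\Big(\frac{B}{KsL}\Big)^k\le C\phi(B)/K.$$
Together with (B.1) and (B.3), this gives
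$$c\,\phi(B)\le W\le CB,\qquad pv^k\le CW/K. \tag{B.4}$$

Again by (B.3), the $i$-th largest squared entry of a row of $G$ is at most $C/\min(i,\bar p)$. Since $\bar p\ge\sqrt p$,
$$\|G\|\le C\lceil p/\bar p\rceil\le C\sqrt p,\qquad\max_j\sum_iG_{ij}^4\le C. \tag{B.5}$$

**Step 2: The mean.** By Lemma B.1, $\mathbb ET(\lambda)=\sum_j\Gamma(\lambda m_j,1-\lambda^2\sigma^2)$. On $I$ we have $|1-\lambda^2\sigma^2|\le\min(1,\,v+C/\sqrt n)$. Also $pn^{-k/2}\le p/n\le\sqrt p$. For large $K$, item 2 of the lemma and (B.4) yield
$$cW-C\sqrt p\le\mathbb ET(\lambda)\le C(W+\sqrt p),\qquad\lambda\in I. \tag{B.6}$$

**Step 3: The variance at $\lambda=1$.** The Hermite coefficients of $f(m_j+\sigma\xi)$ are $e_{lj}=\sigma^l\partial_m^l\Gamma(m_j,v)/\sqrt{l!}$. Mehler's formula gives
$$\operatorname{Var}T(1)=\sum_{l\ge1}e_l^TG^{\circ l}e_l,$$
where $G^{\circ l}$ is the entrywise power. We bound the terms with Lemma B.1, (B.4) and (B.5).

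- For $l=1,2$, Schur's inequality gives $\|G^{\circ l}\|\le\|G\|$. These terms are at most $C\sqrt p\,W$.
- For $l=3$, the Cauchy–Schwarz inequality bounds the term by
$$\Big(\sum_{i,j}e_{3i}^2e_{3j}^2G_{ij}^2\Big)^{1/2}\Big(\sum_{i,j}G_{ij}^4\Big)^{1/2}\le C(\sqrt p\,W)^{1/2}p^{1/2}.$$
- For $l\ge4$, the row sums give $\|G^{\circ l}\|\le C$. These terms add up to at most $C\sum_j\operatorname{Var}f(Z_j)\le C\sum_j(1+m_j^2)\le C(p+W)$.

Thus $\operatorname{Var}T(1)\le C(p+\sqrt p\,W)$.

**Step 4: The random scale.** We have $T'(\lambda)=\sum_jZ_jf'(\lambda Z_j)$, and the derivative of the $j$-th summand in $Z_j$ is at most $C|Z_j|$ in modulus. The Gaussian Poincaré inequality gives $\operatorname{Var}T'(\lambda)\le C\|G\|(p+W)$. Moreover $|I|^2\|G\|\le C\sqrt p/n\le C$. Integrating from $\lambda=1$,
$$\mathbb E\sup_{\lambda\in I}|T(\lambda)-\mathbb ET(\lambda)|\le\sqrt{\operatorname{Var}T(1)}+|I|\sup_{\lambda\in I}\sqrt{\operatorname{Var}T'(\lambda)}\le C(p+\sqrt p\,W)^{1/2}.$$
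By Markov's inequality, with probability $1-\delta/4$ the supremum is at most $cW/2+C\sqrt p$, with $c$ as in (B.6). Now combine (B.4) and (B.6). ∎

### B.4 Proof of Proposition B.2 under (D2)

Here $pv^k$ may far exceed the signal. We show that the biases of the null coordinates cancel, uniformly over sparse $\beta$.

**Step 1: Two properties of the design.** Let $\mathcal X_0$ be the set of matrices with $\|X\|\le3\sqrt p$ that satisfy Assumption 3.2 with $\bar p=5s$, $c_m=1/2$ and $C_M=2$. The usual deviation bound for Gaussian singular values gives
$$\mathbb P(\mathcal X_0^c)\le2p^{5s}e^{-n/32}+e^{-p/2}.$$

Consider a unit vector $\beta\in l_0(s)$ and a real $\alpha$ with $b:=n\alpha^2\le CsL$. Put
$$u=\frac{X\beta}{\|X\beta\|},\quad z=X^Tu,\quad v=\alpha^2,\quad F(a)=\sum_jf(a_j),\quad\mathcal M=\sum_j\Gamma(\alpha z_j,v).$$
Let $\omega$ be uniform on the unit sphere of $u^\perp$. Define $\mathcal X$ as the set of $X\in\mathcal X_0$ such that, for all these $(\beta,\alpha)$,
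$$\mathbb E_\omega\big|F(\alpha z+\bar\alpha X^T\omega)-\mathcal M\big|\le C\sqrt p, \tag{B.7}$$
$$c\,\phi(b)-C\le\mathcal M\le Cb+C. \tag{B.8}$$

These two properties imply the proposition. Take for $u$ the direction of $X(\theta-\hat\theta)$, or that of $X_1$ if $\theta=\hat\theta$. Then $r/\|r\|=\alpha u+\bar\alpha\omega$, where $\omega$ is uniform and independent of $\alpha$, and $\sqrt n\,\alpha=(\sqrt B+\sigma\xi)/\hat\sigma$. On $\mathcal E\cap\{|\xi|\le C\}$ we have $b+1\asymp B+1$. It remains to apply (B.8), and Markov's inequality to (B.7) given $\alpha$.

We now show that $\mathbb P(\mathcal X)\ge1-1/p$. Fix $X\in\mathcal X_0$ and a support. Then $\mathcal M$, $b$, $\phi(b)$ and the left side of (B.7) are $Cp$-Lipschitz in $(\beta,\alpha)$. This follows from item 3 of Lemma B.1, since $\beta\mapsto u$ is $C$-Lipschitz and the plane rotation from $u$ to $u'$ moves unit vectors by at most $\|u-u'\|$.

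A $1/p$-net of the pairs $(\beta,\alpha)$ therefore suffices, and there is one with at most $e^{6sL}$ points. Steps 2 and 3 show that, at a fixed pair, the probability that $X\in\mathcal X_0$ and (B.7) or (B.8) fails is at most $3e^{-7sL}$. A union bound then gives $\mathbb P(\mathcal X)\ge1-1/p$ for large $K$.

**Step 2: Proof of (B.7).** Condition on $X\beta$ and $z$, with $\|z\|\le3\sqrt p$. Let $X^\perp$ be the projection of $X$ on $u^\perp$, written in an orthonormal basis. It has $n-1$ independent $N(0,I-\beta\beta^T)$ rows.

Let $\tilde F$ be $F$ composed with the projection on the ball of radius $5\sqrt p$. It is $C\sqrt p$-Lipschitz. On $\mathcal X_0$, the left side of (B.7) equals
$$\Delta(X^\perp)=\mathbb E_\omega\big|\tilde F(\alpha z+\bar\alpha X^{\perp T}\omega)-\mathcal M\big|.$$

For fixed $\omega$, the vector $X^{\perp T}\omega$ has the law of $\xi-\langle\xi,\beta\rangle\beta$. Replacing it by $\xi$ changes the expectation by at most $C\sqrt p$. Replacing next $\tilde F$ by $F$ costs at most $C\,\mathbb E[(p+\|\xi\|^2)\mathbf 1_{\|\xi\|>2\sqrt p}]\le C$. Finally, $F(\alpha z+\bar\alpha\xi)$ has mean $\mathcal M$ and variance at most $Cp$. Hence $\mathbb E\Delta\le C\sqrt p$.

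Since $\mathbb E_\omega\|A^T\omega\|\le\|A\|_F/\sqrt{n-1}$, the function $\Delta$ is $C\sqrt{p/n}$-Lipschitz in Frobenius norm. Gaussian concentration gives $\Delta\le C\sqrt p$ outside probability $e^{-7n}\le e^{-7sL}$.

**Step 3: Proof of (B.8).** Let $d=n/s$ and let $H$ be the support of $\beta$. On $\mathcal X_0$ we have $\|z\|_{(5s)}^2\le4n$, so fewer than $4s$ indices satisfy $z_j^2>d$. By Lemma B.1, (B.1) and (B.3), these indices and those of $H$ together contribute to $\mathcal M$ an amount between $c\,\phi(b)-Csv^k$ and $Cb+Csv^k$.

The rest of $\mathcal M$ is $\sum_{j\notin H}V_j$, where $V_j=\Gamma(\alpha z_j,v)\mathbf 1_{z_j^2\le d}$. The $z_j$ with $j\notin H$ are independent $N(0,1)$. By item 2 of Lemma B.1 and the identity $\phi(b)/n=v\min\{1,(vd)^{k-1}\}$,
$$|V_j|\le Cv^k(1+z_j^{2k}),\qquad|V_j|\le C\,\frac{\phi(b)}n\,(1+z_j^2).$$

The cancellation comes from item 1: $\mathbb E\,\Gamma(\alpha z_j,v)=\Gamma(0,0)=0$. A Gaussian tail bound then gives $|\mathbb EV_j|\le Cv^kd^{-2k}\le Cv^ks/p$. From $e^x\le1+x+x^2e^{|x|}$ we get
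$$\mathbb Ee^{\lambda(V_j-\mathbb EV_j)}\le e^{C\lambda^2v^{2k}}\qquad\text{for }|\lambda|\phi(b)\le cn.$$
By Chernoff's bound, outside probability $2e^{-7sL}$,
$$sv^k+\Big|\sum_{j\notin H}V_j\Big|\le Cv^k\sqrt{psL}+C\phi(b)\,sL/n.$$

By (D2) and (B.2),
$$v^k\sqrt{psL}\le s\sqrt L\,\Big(\frac b{KsL}\Big)^k\le C\phi(b)/K,\qquad sL/n\le1/K.$$
For large $K$ the error is at most $c\,\phi(b)/2$, which proves (B.8). ∎

## C Proof of Theorem 5.3

In this appendix $(X,Y)$ is the whole sample and $n$ its size, which changes only constants. By scaling, we may assume that $\Sigma$ contains every $\sigma>0$ with $1-\eta\le\sigma^2\le1$.

### C.1 A related testing problem

It suffices to find two priors on $(\theta,\sigma)$, possibly depending on $X$, with the following properties.

1. The two mixture laws of $Y$ are at total variation distance $o(1)$.
2. With probability $1-o(1)$, the first prior gives $\theta\in l_0(S_0)$, and the second gives $\theta\in l_0(S_1)$ with $\|\theta-l_0(S_0)\|\ge\rho$.
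3. With probability $1-o(1)$, both give $0\le1-\sigma^2=o(\eta+n^{-1/2})$.

Indeed, replace $\sigma^2$ by $\max(\sigma^2,1-\eta)$. This changes $\sigma^2$ by $o(n^{-1/2})$, hence each mixture by $o(1)$, and now $\sigma\in\Sigma$.

Under the second mixture, an honest set contains a point at distance at least $\rho$ from $l_0(S_0)$ with probability at least $1-\delta-o(1)$. The same then holds under the first mixture. There the set also contains $\theta\in l_0(S_0)$ with probability at least $1-\delta-o(1)$. So adaptation fails at $\rho$.

### C.2 Proof of part (a)

Choose $\mu$ with $n\rho^2=o(S_1\mu^2)$ and $S_1\mu^2=o(\psi_2(0))$. Then $\mu\to0$. Let $b_1(t),\dots,b_p(t)$ be independent compound Poisson processes with symmetric jumps $\pm\mu$ at rate $q=S_1/(2p)$.

Put $x_j=X_j/\sqrt n$, so that $\sum_jx_jx_j^T=\varkappa I$ with $\varkappa\le Cp/n$. Define
$$\sigma_t^2=1-tq\mu^2\varkappa,\qquad Y_t=\sum_jb_j(t)x_j+\sigma_t\xi.$$
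The two priors are the laws of $(b(t)/\sqrt n,\sigma_t)$ at $t=0$ and $t=1$.

Property 3 holds because $q\mu^2\varkappa\le CS_1\mu^2/n$. With probability $1-o(1)$ there are at most $S_1$ jumps in all, and at least $S_1/4$ coordinates jump exactly once. This gives property 2.

Let $0\le\varphi\le1$ be a test and put $y_j=\mu x_j/\sigma_t$. Differentiating in $t$ gives $\frac d{dt}\mathbb E\varphi(Y_t)=\mathbb E[\varphi(Y_t)R_t]$, where
$$R_t=q\sum_j\Big(\cosh\langle y_j,\xi\rangle\,e^{-\|y_j\|^2/2}-1\Big)-\frac{q\mu^2\varkappa}{2\sigma_t^2}\big(\|\xi\|^2-n\big).$$
Because the frame is tight, the last term is exactly the second Wiener chaos of the sum. Therefore, using the bound on $\sum_iG_{ij}^4$ in (B.5),
$$\mathbb ER_t^2=q^2\sum_{i,j}\Big(\cosh\langle y_i,y_j\rangle-1-\tfrac12\langle y_i,y_j\rangle^2\Big)\le Cq^2\mu^8p.$$
The total variation distance between the laws of $Y_0$ and $Y_1$ is thus at most $CS_1\mu^4/\sqrt p=o(1)$. ∎

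### C.3 A planted model

For part (b) we draw $\theta$ and $X$ jointly. Half of the columns are slightly tilted in the direction of $X\theta$, so as to cancel the low moments that the signal creates.

Let $\pi$ be a symmetric law on $[-1,1]$. Let $h=1+\sum_{l\ge1}h_lH_l$ be a smooth function with $\|h-1\|_\infty+\|h'\|_\infty\le\gamma\le1/2$. The law $\mathbf Q(\pi,h)$ is defined in three stages.

1. Put each index in a set $J$ independently with probability $1/2$. Set $b_j=0$ on $J$, draw independent $b_j\sim\pi$ off $J$, and put $\theta=b/\sqrt n$.
2. Draw the columns off $J$ from $N(0,I_n)$ and put $u=X\theta/\|X\theta\|$. Draw the columns in $J$ independently, with density $h(\langle\cdot,u\rangle)$ relative to $N(0,I_n)$.
3. Put $\sigma^2=1-\|\theta\|^2$ and $Y=X\theta+\sigma\xi$, with $\xi$ independent of the rest.

The event that $\theta=0$ or $\|\theta\|^2>1/2$ will have probability $o(1)$. On it we set $\sigma=1$ and do not tilt.

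Let $a=X^TY/\|Y\|$, and let $X^\perp$ be the projection of $X$ on $Y^\perp$, written in an orthonormal basis. The data are equivalent to $(Y,a,X^\perp)$. Put
$$B=\mathbb E\|b\|^2,\qquad F=\mathbb E\|b\|_4^4,\qquad\alpha^2=B/n,$$
so that $B^2/p\le F\le B$. Put also
$$h_\alpha(x)=\mathbb E\,h(\alpha x+\bar\alpha\xi),\qquad A(x)=\frac12\int e^{tx-t^2/2}\,\pi(dt)+\frac12h_\alpha(x).$$

Under the law $\mathbf R(A)$, the components $Y,a,X^\perp$ are independent. Both $Y$ and $X^\perp$ are standard Gaussian, and the $a_j$ are independent with density $A$ relative to $N(0,1)$.

**Lemma C.1.** Suppose that $B\to\infty$, $B=o(n)$, $B=o(p/\sqrt n)$, and
$$p\gamma^2\Big(\frac F{B^2}+\frac1n\Big)\to0,\qquad\sum_{l\ge1}l\,h_l^2\alpha^{2l}\le C\Big(\frac Bp\Big)^2.$$
Then the law of the data under $\mathbf Q(\pi,h)$ is at total variation distance $o(1)$ from $\mathbf R(A)$.

*Proof.* **Step 1: Two replacements.** Given $(J,b)$, we have $Y\sim N(0,I_n)$. Given also $Y$, the vector $a_{J^c}$ is $N(\|Y\|\theta,I-\theta\theta^T)$. Independently of it, the rows of $X^\perp_{J^c}$ are independent $N(0,I-\theta\theta^T)$.

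Given all of these, the columns $j\in J$ are independent, with relative density
$$h\big(\hat\alpha a_j+\sqrt{1-\hat\alpha^2}\,\langle X_j^\perp,\omega_b\rangle\big),\qquad\hat\alpha=\frac{\langle u,Y\rangle}{\|Y\|},\qquad\omega_b=\frac{X^\perp b}{\|X^\perp b\|}.$$
The sample correlation $\hat\alpha$ equals $\|\theta\|+O_P(n^{-1/2})$, and $\|b\|^2=B+O_P(\sqrt F)$. So $(\hat\alpha-\alpha)^2=O_P(1/n+F/B^2)$.

First replace $\hat\alpha$ by $\alpha$. The conditional $\chi^2$ divergence is at most $C\gamma^2(\hat\alpha-\alpha)^2$ per column, so the cost in total variation is $o(1)$. Next replace the conditional law of $a_{J^c}$ by $N(b_{J^c},I)$. The Kullback–Leibler cost is at most $C\|\theta\|^2(1+(\|Y\|-\sqrt n)^2)=o_P(1)$.

Now $Y$ is independent of everything else. The triples $(\mathbf 1_{j\in J},b_j,a_j)$ are i.i.d., and $a_j$ has density $A$. Given these triples, $X^\perp$ has the following density relative to the standard Gaussian law:
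$$\mathcal L_b=\ell_b\prod_{j\in J}\chi_j(\langle X_j^\perp,\omega_b\rangle),\qquad\chi_j(y)=\frac{h(\alpha a_j+\bar\alpha y)}{h_\alpha(a_j)}.$$
Here $\ell_b\propto\exp\big(-\|X^\perp\theta\|^2/(2-2\|\theta\|^2)\big)$ is the density of $X^\perp_{J^c}$.

It remains to show that, given $(J,a)$, the posterior average of $\mathcal L_b$ is close to $1$ in $L^1$. Conditioning on $J$ ensures that neither of two posterior draws tilts the columns used by the other.

**Step 2: Truncation.** Let $\chi_{jl}$ be the Hermite coefficients of $\chi_j$, and put $\Lambda=\sum_{j\in J}\chi_{j1}^2$. Then $\sum_{l\ge1}\chi_{jl}^2\le C\gamma^2$, and
$$h_\alpha(a_j)\chi_{j1}=\bar\alpha\sum_{l\ge1}\sqrt l\,h_l\alpha^{l-1}H_{l-1}(a_j).$$
Since $h_\alpha\ge1/2$, the last hypothesis gives $\mathbb E\Lambda\le Cp(B/p)^2/\alpha^2=CnB/p$.

Fix a large number $D$. Outside probability $C/D+o(1)$,
$$\Lambda\le DnB/p,\qquad\sum_je^{2|a_j|}\le Dp, \tag{C.1}$$
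and $b$ belongs to $\mathcal G=\{B/2\le\|b\|^2\le2B,\ \|b\|_4^4\le DF\}$. Fix $(J,a)$ satisfying (C.1). The bounds below are uniform over such pairs.

**Step 3: Integration over $X^\perp$.** Take $b,b'\in\mathcal G$, and put $U=\langle b,b'\rangle$ and $\hat r=\langle\omega_b,\omega_{b'}\rangle$. Integrating $\mathcal L_b\mathcal L_{b'}$ over the columns in $J$ produces the factor
$$\prod_{j\in J}\Big(1+\sum_{l\ge1}\chi_{jl}^2\hat r^l\Big)\le\exp\big(\Lambda|\hat r|+Cp\gamma^2\hat r^2\big).$$
A Gaussian integral gives $\mathbb E\,\ell_b\ell_{b'}=(1-U^2/n^2)^{-(n-1)/2}\le e^{U^2/n}$.

Under the probability proportional to $\ell_b\ell_{b'}$, the pairs $((X^\perp b)_i,(X^\perp b')_i)$ are i.i.d. centred Gaussian. The weight only adds to the diagonal of their precision matrix. So their correlation is at most $|U|/(\|b\|\|b'\|)\le2|U|/B$ in modulus.

Regress the second coordinate on the first, and use a $\chi^2$ tail bound for the two norms. Outside an event $\mathcal N$ of probability $Ce^{-cn}$, this gives $|\hat r|\le4|U|/B+2|\xi|/\sqrt n$. Hence, always,
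$$|\hat r|\le4|U|/B+V/\sqrt n,\qquad V=2|\xi|+\sqrt n\,\mathbf 1_{\mathcal N},$$
and $V$ is sub-Gaussian with absolute constants. As $\Lambda=o(\sqrt n)$ and $p\gamma^2=o(n)$, we obtain
$$\mathbb E\,\mathcal L_b\mathcal L_{b'}\le(1+o(1))\,e^{\lambda_1|U|+\lambda_2U^2},\qquad\lambda_1=\frac{4Dn}p,\quad\lambda_2=C\Big(\frac1n+\frac{p\gamma^2}{B^2}\Big). \tag{C.2}$$

**Step 4: Integration over two posterior draws.** Given $(J,a)$, the $b_j$ are independent. Off $J$, their law is proportional to $e^{ta_j-t^2/2}\pi(dt)$. By the symmetry of $\pi$, the first and second moments of this law are at most $Ce^{|a_j|}B/p$ in modulus.

For two independent draws, the variables $U_j=b_jb_j'$ are independent and lie in $[-1,1]$. By (C.1),
$$|\mathbb EU|+\sum_j\mathbb EU_j^2\le C_DB^2/p.$$
Since $\lambda_1$ is bounded, $\mathbb Ee^{t\lambda_1U}\le\exp(C_{D,t}\,nB^2/p^2)\to1$ for each fixed real $t$. So $\lambda_1U$ tends to $0$ in probability with bounded exponential moments, and $\mathbb Ee^{2\lambda_1|U|}\to1$.

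On $\mathcal G\times\mathcal G$ we have $\sum_jU_j^2\le DF$. The inequality $e^{x-x^2}\le1+x+x^2$ holds for all real $x$. It gives, for all real $t$,
$$\mathbb E\big[\mathbf 1_{\mathcal G\times\mathcal G}\,e^{t(U-\mathbb EU)}\big]\le e^{C_Dt^2F}.$$
The hypotheses give $\lambda_2F\to0$ and $\lambda_2B^4/p^2\to0$. Integrating over a Gaussian $t$,
$$\mathbb E\big[\mathbf 1_{\mathcal G\times\mathcal G}\,e^{2\lambda_2U^2}\big]\le e^{4\lambda_2(\mathbb EU)^2}(1-C_D\lambda_2F)^{-1/2}=1+o(1).$$

**Conclusion.** Let $\bar{\mathcal L}$ be the posterior average of $\mathbf 1_{\mathcal G}\mathcal L_b$. By (C.2) and the Cauchy–Schwarz inequality, $\mathbb E\bar{\mathcal L}^2\le1+o(1)$. Also $\mathbb E\bar{\mathcal L}=\mathbb P(\mathcal G\mid J,a)$. Hence
$$\mathbb E(\bar{\mathcal L}-1)^2\le2\,\mathbb P(\mathcal G^c\mid J,a)+o(1).$$
Averaging over $(J,a)$, the total variation distance is at most $CD^{-1/2}+o(1)$. Since $D$ is arbitrary, the lemma follows. ∎

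### C.4 Proof of part (b)

**Step 1: Parameters.** Put $q=S_1/p$ and $N=\lceil L\rceil$. Note that $\psi^-\ge c\sqrt n$ and $L\le2\log n$. Choose $\mu$ with $1+n\rho^2=o(S_1\mu^2)$ and, according to the hypothesis made on $\rho$,
$$S_1\mu^2=o(\psi^-(0))\qquad\text{or}\qquad S_1\mu^2L^2=o(\psi^-(S_0)).$$
Then $\mu\to0$. We distinguish two cases.

- *Case 1:* the first alternative holds, or $S_0\le\sqrt p$, or $S_1\mu^{2k}\le p^{1/4}$. Then $S_1\mu^{2k}=o(\sqrt p)$. Put $\zeta=0$.
- *Case 2:* otherwise. Then $\mu N\to0$. Put $\zeta=C_2q(\mu N)^{2k}$, where $C_2$ is a large constant depending only on $k$. We have $p\zeta\to\infty$ and $p\zeta=o(S_0)$.

Set $B=(S_1\mu^2+p\zeta)/2$ and $\alpha^2=B/n$. In both cases $B=o(\psi^-(S_0))$ and $B\le CS_1\mu^2L^2$. For large $n$, it follows that $1\le\mu^2/\alpha^2\le2n/S_1$.

**Step 2: The tilt.** If $k=1$, take $h=1$ and $\gamma=0$. If $k\ge2$, fix even, smooth, compactly supported functions $\varphi_2,\varphi_4,\dots,\varphi_{2k-2}$ such that $\mathbb E[\varphi_l(\xi)H_i(\xi)]=\mathbf 1_{i=l}$ for $0\le i\le2k-2$. They exist because polynomials are linearly independent on an interval. Put
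$$h=1-q\sum_{l=2,4,\dots,2k-2}\frac{(\mu/\alpha)^l}{\sqrt{l!}}\,\varphi_l.$$

We may take $\gamma=Cq(\mu/\alpha)^{2k-2}$. The hypothesis on $k$ then gives
$$p\gamma^2\le CS_1q\,(n/S_1)^{2k-2}=o(S_1/L^4). \tag{C.3}$$
The function $h$ is even. Since $|h_l|\le\gamma$ and $\alpha\le\mu$, we have $|h_l|\alpha^l\le Cq\mu^l$ for all $l\ge2$.

For even $l\ge2$ put $\Delta_l=q\mu^l+\sqrt{l!}\,h_l\alpha^l$, and put $\Delta_l=0$ for the other $l$. Then
$$\Delta_l=0\ \text{ for }l<2k,\qquad|\Delta_l|\le Cq\sqrt{l!}\,\mu^l, \tag{C.4}$$
where $C$ does not depend on $C_2$.

**Step 3: The priors.** In Case 1 take $\nu_0=\nu_1=0$.

In Case 2, consider the functional $P\mapsto\sum_{l\le N}\Delta_lP^{(l)}(0)/l!$ on polynomials of degree at most $N$. V. Markov's inequality states that $|P^{(l)}(0)|\le N^l\sup_{[-1,1]}|P|$. By (C.4), the functional has norm at most $\zeta$ if $C_2$ is large.

The Hahn–Banach and Riesz theorems give a signed measure $\nu$ on $[-1,1]$, of total variation at most $\zeta$, with $\int t^l\,d\nu=\Delta_l$ for $l\le N$. We may symmetrise it. Add the same symmetric mass at $\pm1$ to $\nu_+$ and $\nu_-$, and call the results $\nu_0$ and $\nu_1$. Choose this mass so that $\int t^2\,d\nu_1=\zeta$. Both measures have total mass at most $2\zeta$.

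In both cases, let $\pi_0$ be $\nu_0$ and let $\pi_1$ be $\frac q2(\delta_\mu+\delta_{-\mu})+\nu_1$, each completed to a probability by an atom at $0$. Put
$$\mathbf Q_0=\mathbf Q(\pi_0,1),\qquad\mathbf Q_1=\mathbf Q(\pi_1,h).$$

With probability $1-o(1)$, at most $S_0$ coordinates are drawn from $\nu_i$. Under $\mathbf Q_1$, between $S_1/4$ and $3S_1/4$ further coordinates equal $\pm\mu$, so $\|\theta-l_0(S_0)\|^2\ge S_1\mu^2/(8n)$. This is property 2 of Appendix C.1. Property 3 holds because $\mathbb E\|b\|^2\le B=o(\sqrt n+\eta n)$ under both laws.

**Step 4: The two laws are close.** Under $\mathbf Q_1$ we have $\mathbb E\|b\|^2=B$. For $k\ge2$ we have $F\le S_1\mu^4+p\zeta\le CS_1\mu^4L^4$, so $F/B^2\le CL^4/S_1$. Also
$$\sum_ll\,h_l^2\alpha^{2l}\le Cq^2\mu^4\le C(B/p)^2.$$
With (C.3), Lemma C.1 applies to $\mathbf Q_1$.

In Case 2 the lemma also applies to $\mathbf Q_0$, for which $\gamma=0$ and $p\zeta/2\le\mathbb E\|b\|^2\le B$. In Case 1 the data have exactly the law $\mathbf R(1)$ under $\mathbf Q_0$.

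Let $A_0,A_1$ be the two resulting densities. Both are at least $1/4$. Expanding in Hermite polynomials,
$$\mathbb E(A_1-A_0)^2(\xi)=\frac14\sum_{l\ge1}\frac1{l!}\Big(\Delta_l-\int t^l\,d(\nu_0-\nu_1)\Big)^2.$$
In Case 1 this is at most $Cq^2\mu^{4k}=o(1/p)$. In Case 2 only the terms with $l>N$ remain, and the sum is at most $C(\mu^{2N}+1/N!)=o(1/p)$. So $\mathbf R(A_0)$ and $\mathbf R(A_1)$ are at total variation distance $o(1)$. The same is therefore true of the laws of $(X,Y)$ under $\mathbf Q_0$ and $\mathbf Q_1$.

**Step 5: Return to a fixed design.** Under $\mathbf Q_0$, the matrix $X$ is exactly standard Gaussian. Under both laws, $Y\sim N(X\theta,\sigma^2I)$ given $(X,\theta,\sigma)$. For a given $X$, take as priors the conditional laws of $(\theta,\sigma)$ under $\mathbf Q_0$ and $\mathbf Q_1$.

Averaged over a Gaussian $X$, the distance between the two mixtures of $Y$ is at most twice the distance between the laws of $(X,Y)$, hence $o(1)$. The two laws of $X$ are also at distance $o(1)$. So the prior probabilities that property 2 or 3 fails have average $o(1)$. By Markov's inequality, properties 1–3 hold on sets of designs whose probability tends to one. ∎
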